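# On the Length of the Iterates in a Sparse Regularization Model with Finitely Many Convex Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the alternating proximal algorithm of Wu–Xu and Moudafi in $\mathbb R^N$. The penalty is a minimum of finitely many closed convex functions, as is the $l_0$-norm. The fidelity term is either a minimum of finitely many convex functions with Lipschitz gradients, or a single closed convex function. First, we extend the length estimate for self-contracted sequences to sequences whose terms are compared only when they share one of finitely many labels. Secondly, assuming that each underlying convex problem has a solution, we prove that the sparse variable (in the first case) or the auxiliary variable (in the second) has finite length, with an a priori bound. Every cluster point of the pair is then a local minimizer. No Kurdyka–Łojasiewicz inequality, coercivity or nondegeneracy is required, and the active piece may change infinitely often. Thirdly, we derive the same bound for proximal gradient and CQ iterations with step size below the inverse of the Lipschitz constant.

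**Keywords:** $l_0$-norm; Moreau envelope; fixed-point algorithm; min-convex function; finite length; self-contracted sequence; split feasibility

**MSC:** 49J53; 65K10; 90C26; 52A41

## 1. Introduction

Compressed sensing [1,2] recovers a sparse signal from incomplete measurements by convex minimization. To work more directly with the $l_0$-norm, Wu and Xu [3] regularized the inversion of incomplete Fourier transforms by its Moreau envelope and solved the resulting problem by an alternating proximal algorithm. Moudafi [4] replaced the equation $Ky=r$ by the inclusion $Ky\in Q$, with $Q$ closed and convex. His main result ([4], Theorem 6) asserts convergence to a local minimizer when $KK^*=I$ and the ratio of the two parameters lies below a fixed constant. The property called finite length in [4] is the summability of the *squared* steps. Like the related works [5,6], both papers rely on the support of the iterates becoming constant, after which the problem is convex.

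This reduction is lost when $Q$ is a finite union of convex sets, as with the percentage violation constraints of [7], which [4] mentions as a direction for further work. For minima of finitely many convex functions, Dao and Tam [8] proved local convergence of proximal algorithms. Alcantara and Lee ([9], Theorem 4.4) obtained convergence of the whole sequence given a cluster point at which the iteration map is single-valued, and used coercivity to produce cluster points; see also [10]. These results do not bound the length. Bounded iterates have finite length under the Kurdyka–Łojasiewicz inequality [11,12], but that inequality can fail even for convex functions [13]. For *one* convex problem, proximal gradient sequences with short steps are self-contracted [14,15], so their length is at most a dimensional constant times their diameter [16–18]. The relaxation of self-contractedness in [19] still constrains every triple of points.

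Our goal is to prove such a length estimate for any finite number of convex pieces. When each convex piece of the objective attains its minimum, the estimate also forces the iterates to be bounded. (For projections onto finitely many affine subspaces, boundedness goes back to [20].) We thereby obtain convergence with finite length for every matrix $K$, all positive parameters and every finite union $Q$ of closed convex sets. For the model of [4], the constant bounding the length of the auxiliary variable depends on the dimension alone, however often the support changes. We also show that the solvability hypothesis cannot be omitted, even in [4].

## 2. A Sparse Regularization Model with Several Pieces

We use the standard facts of convex analysis found in [21]. The indicator function of a set $C$ is $\iota_C$, and
$$\operatorname{prox}_f(x)=\operatorname*{argmin}_{u}\Big(f(u)+\tfrac12\|u-x\|^2\Big).$$
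Throughout the paper,
$$\psi=\min_{1\le a\le p}\psi_a,\qquad \phi=\min_{1\le b\le q}\phi_b,$$
where the $\psi_a$ and $\phi_b$ are proper, lower semicontinuous and convex on $\mathbb R^N$. Such minima are called min-convex in [8]. Given $\lambda,\gamma>0$, we put $\mu=\lambda/\gamma$ and
$$F(x,y)=\phi(y)+\frac{\gamma}{2\lambda}\|x-y\|^2+\gamma\psi(x),\qquad H(y)=\min_x F(x,y).\tag{1}$$
Replacing $(\psi,\phi)$ by $(\psi_a,\phi_b)$ defines convex functions $F_{ab}$ and $H_{ab}$, with $F=\min F_{ab}$ and $H=\min H_{ab}$.

We work under either of the following hypotheses.

**(H1)** Each $\phi_b$ is differentiable, with an $L$-Lipschitz gradient.

**(H2)** $q=1$, that is, $\phi$ is convex. It need not be smooth or finite-valued.

Where indicated, we also assume solvability:

**(S)** Each $F_{ab}$ has a minimizer.

The $l_0$-norm is the minimum of the $2^N$ functions $|S|+\iota_{\mathbb R^S}$, where $\mathbb R^S$ is the space of vectors supported in $S\subset\{1,\dots,N\}$. The indicator function of $\{\|x\|_0\le s\}$ and the capped $l_1$-norm are also admissible penalties. If $K$ is a $d\times N$ matrix and $Q$ is the union of nonempty closed convex sets $Q_1,\dots,Q_q$, then
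$$\phi(y)=\tfrac12\operatorname{dist}(Ky,Q)^2,\qquad \phi_b(y)=\tfrac12\operatorname{dist}(Ky,Q_b)^2\tag{2}$$
satisfies (H1) with $L=\|K\|^2$. The model of [4] is (1)–(2) with $\psi=\|\cdot\|_0$ and $q=1$. It satisfies both (H1) and (H2).

**Proposition 1.** *Let $\phi$ be given by (2), with each $Q_b$ compact or polyhedral. Suppose that each $\psi_a$ is a constant plus the indicator function of a polyhedron $C_a$. Then (S) holds for every $K$.*

**Proof.** Minimizing $F_{ab}$ amounts to minimizing a positive definite quadratic form on the set
$$\{(x-y,Ky):x\in C_a,\ y\in\mathbb R^N\}-\{0\}\times Q_b .$$
This set is the sum of a polyhedron and a compact or polyhedral set, so it is closed. □

## 3. The Fixed Point Approach

Starting from any $x_0\in\mathbb R^N$, we consider the algorithm
$$y_k\in\operatorname{prox}_{\mu\phi}(x_k),\qquad x_{k+1}\in\operatorname{prox}_{\lambda\psi}(y_k),\qquad k\ge0.\tag{3}$$
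Both sets are nonempty, and ties are broken arbitrarily. For the model of [4], this is Algorithm (18) of that paper, read from its first iterate on. The fixed points are the pairs satisfying
$$\bar y\in\operatorname{prox}_{\mu\phi}(\bar x),\qquad \bar x\in\operatorname{prox}_{\lambda\psi}(\bar y).\tag{4}$$
The link between local minimizers and convex problems used in [3,4,22] takes the following form.

**Proposition 2.** *A pair satisfying (4) is a local minimizer of $F$. If moreover $\operatorname{prox}_{\lambda\psi}(\bar y)=\{\bar x\}$, then $\bar y$ is a local minimizer of $H$.*

**Proof.** Suppose that $F_{ab}(\bar x,\bar y)=F(\bar x,\bar y)$. Since $F_{ab}\ge F$, the pair minimizes $F_{ab}$ in each variable separately. Thus $\bar y-\bar x\in\lambda\partial\psi_a(\bar x)$ and $\bar x-\bar y\in\mu\partial\phi_b(\bar y)$, which gives $0\in\partial F_{ab}(\bar x,\bar y)$. By lower semicontinuity, each of the other $F_{ab}$ exceeds $F(\bar x,\bar y)$ near $(\bar x,\bar y)$. This proves the first assertion.

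If $H_{ab}(\bar y)=H(\bar y)$, the minimizer of $F_{ab}(\cdot,\bar y)$ belongs to $\operatorname{prox}_{\lambda\psi}(\bar y)$, so under the additional hypothesis it equals $\bar x$. By the first part, $\bar y$ minimizes $H_{ab}$. The other $H_{ab}$ are again handled by lower semicontinuity. □

The next two examples concern (1)–(2) with $\psi=\|\cdot\|_0$ and arbitrary $\lambda,\gamma>0$. Here $\operatorname{prox}_{\lambda\psi}$ is hard thresholding at level $\sqrt{2\lambda}$.

**Example 1** (Solvability is needed). Let $K=I$ on $\mathbb R^2$ and $Q=\{(s,t):t\ge e^{-s}\}$. Then $\operatorname{prox}_{\mu\phi}=I+\theta(P_Q-I)$ with $\theta=\mu/(1+\mu)$. Moreover, $P_Q(s,0)=(s',e^{-s'})$, where $s'=s+e^{-2s'}$. Take $x_0=(s_0,0)$ with $e^{-s_0}<\sqrt{2\lambda}<s_0$. By induction, $x_k=(s_k,0)$ and $s_{k+1}=s_k+\theta e^{-2s_k'}$, so $s_k\to+\infty$. Theorem 6 of [4] must therefore be read with a solvability hypothesis. The existence claim in Proposition 2 of [4] treats the subspaces $\mathbb R^S$ as compact.

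**Example 2** (The active piece need not stabilize). Let $N=1$, $Ky=(y,0)$ and $x_0>c>\sqrt{2\lambda}$. First take for $Q$ the closed unit disc $Q_0$ centered at $(c,2)$. Then $x_{k+1}=y_k$ and $c<y_k<x_k$, so the points $v_k=P_{Q_0}(Ky_k)$ move strictly monotonically along an arc of the circle. Let $Q_1$ and $Q_2$ be the closed convex hulls of the $v_k$ with odd and even indices, respectively. Replacing $Q_0$ by $Q_1\cup Q_2$ can only increase $\phi$, and it leaves each $\phi(y_k)$ unchanged. The iterates are therefore the same. Each $v_k$ is an extreme point of $Q_0$ and belongs to only one of $Q_1,Q_2$. Hence the active piece changes at every step.

## 4. A Length Estimate

This section is purely geometric.

**Definition 1.** Let $m\ge1$ be an integer and $\kappa\ge1$. A finite or infinite sequence $(z_k)_{k\ge0}$ in $\mathbb R^N$ is *$(m,\kappa)$-contracted* if the indices $k\ge1$ can be given labels $c_k$, from a set of $m$ labels, such that whenever $1\le k<j$ and $c_k=c_j$,
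$$\|z_k-z_j\|\le\|z_{k-1}-z_j\|,\tag{5}$$
$$\|z_{k+1}-z_k\|\le\kappa\|z_j-z_k\|.\tag{6}$$

For $m=1$, condition (5) is self-contractedness, and it implies (6) with $\kappa=2$. For $m=2$, the sequence $(-1)^k$ shows that (5) alone does not bound the length.

Write $\Delta_k=z_k-z_{k-1}$. An *arc* $J=[s,t]$ consists of $z_s,\dots,z_t$, and its labels are $c_{s+1},\dots,c_t$. An arc with at most $m'$ labels is $(m',\kappa)$-contracted. For a subspace $W$, set
$$\ell(J)=\sum_{k=s+1}^t\|\Delta_k\|,\qquad \ell_W(J)=\sum_{k=s+1}^t\|P_W\Delta_k\|,\qquad D(J)=\operatorname{diam}\{z_s,\dots,z_t\}.$$
We omit $J$ when it is the whole sequence.

**Theorem 1.** *There is a constant $\Gamma(N,m,\kappa)$ such that every finite $(m,\kappa)$-contracted sequence in $\mathbb R^N$ satisfies*
$$\ell\le\Gamma(N,m,\kappa)\,D.$$

The proof is an induction on $m$, within which we run an induction on the codimension of $W$. For self-contracted curves, an induction on dimension was used by Stepanov and Teplitskaya [18]. The new difficulty is that (5) only compares terms with the same label. We will show that a fixed fraction of the length is detected by places where all labels occur close together.

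Assume the theorem for $m-1$ labels and put $B=1+\Gamma(N,m-1,\kappa)$, with $\Gamma(N,0,\kappa)=0$. Fix a finite $(m,\kappa)$-contracted sequence. Let $t_0=0$ and, as long as possible, let $t_i$ be the first index such that $[t_{i-1},t_i]$ has all $m$ labels. We call these arcs *blocks*, number them $1,\dots,h$, and put
$$\sigma_i=D([t_{i-1},t_i]),\qquad \zeta_i=z_{t_i}.$$
A block without its last step misses a label, and so does the arc following the last block. The induction hypothesis therefore gives
$$\ell(J)\le B\,D(J)\ \text{ for every arc $J$ inside a block},\qquad \ell\le B\Big(D+\sum_{i=1}^h\sigma_i\Big).\tag{7}$$

The function
$$u_k(v)=\|z_k-v\|^2-\|z_{k-1}-v\|^2$$
is affine, with gradient $-2\Delta_k$. By (5), it is nonpositive at every $z_j$ with $j\ge k$ and $c_j=c_k$. For such $j$ and every $v$,
$$u_k(v)\le2\|v-z_j\|\,\|\Delta_k\|.\tag{8}$$
Since each block has all the labels, it follows that
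$$u_k(\zeta_i)\le2\sigma_i\|\Delta_k\|\qquad(1\le k\le t_i).\tag{9}$$
For $k>t_{i-1}$, this is (8) with $j=k$.

**Lemma 1.** *There is a nonincreasing integer-valued function $\nu$ on $(0,\infty)$, depending only on $N,m,\kappa$, such that a set of diameter at most $R$, with $R>0$, contains at most $\nu(\theta)$ blocks with $\sigma_i>\theta R$.*

**Proof.** Put $A=32B\kappa$ and $\eta=A^{-m}/3$. Let $[s,t]$ be a block with $s\ge1$ and diameter $\sigma>0$. We claim that some $k\in[s,t]$ satisfies
$$\|z_j-z_k\|>\eta\sigma\quad\text{for all }j>t\text{ with }c_j=c_k.\tag{10}$$

Suppose not. By (6), every step of the block has length at most $\kappa\eta\sigma$. For $0\le i\le m$, let
$$\rho_i=A^i\eta\sigma,\qquad \Lambda_i=\{c_k:\ s\le k\le t,\ \|z_k-z_s\|\le\rho_i\}.$$
These $m+1$ sets are nonempty and nested, so $\Lambda_i=\Lambda_{i+1}$ for some $i<m$. Since $\rho_{i+1}\le\sigma/3$, the block leaves the closed ball of radius $\rho_{i+1}$ about $z_s$. Let $n+1$ be the first index at which it does so. Then
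$$\|z_n-z_s\|>\rho_{i+1}-\kappa\rho_0\ge\rho_{i+1}/2.$$

For $s<k\le n$, we have $c_k\in\Lambda_{i+1}=\Lambda_i$. As (10) fails at every index of the block, there is $j>t$ with $c_j=c_k$ and $\|z_j-z_s\|\le\rho_i+\rho_0\le2\rho_i$. Summing (8) with $v=z_s$ and using (7), we get
$$\|z_n-z_s\|^2\le4\rho_i\,\ell([s,n])\le8B\rho_i\rho_{i+1}\le\rho_{i+1}^2/4.$$
This contradiction proves the claim.

Now list the blocks to be counted in their order of occurrence, discard the one starting at index $0$ if it is present, and keep every second one. Their index intervals are disjoint. In each, choose an index satisfying (10). Chosen points with the same label are more than $\eta\theta R$ apart, so by comparison of volumes there are at most $(1+2/(\eta\theta))^N$ of them. The same argument applies to the other half of the list. We may thus take
$$\nu(\theta)=1+2m\big\lceil1+2/(\eta\theta)\big\rceil^N.\qquad\square$$

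For $0<\varepsilon\le1$, call a pair of block numbers $\alpha<\beta$ *resolved* if its *gap* $\|\zeta_\alpha-\zeta_\beta\|$ is positive and
$$\max(\sigma_\alpha,\sigma_\beta)\le\varepsilon\|\zeta_\alpha-\zeta_\beta\|.$$
Let $V_\varepsilon$ be the largest sum of gaps over all chains $\alpha_1<\beta_1\le\alpha_2<\beta_2\le\cdots$ of resolved pairs. The empty chain has sum $0$.

**Lemma 2.** *We have $\ell\le M(\varepsilon)(D+V_\varepsilon)$, where $M(\varepsilon)\ge1$ depends only on $\varepsilon,N,m,\kappa$.*

**Proof.** Define successively
$$T_1=1+\nu(\varepsilon^2/18),\qquad \theta_0=\min\Big\{\frac\varepsilon3,\frac1{32BT_1}\Big\},\qquad T=1+\nu(\varepsilon\theta_0/6).$$
Note that $T\ge T_1$. Call $i$ a *peak* if $\sigma_i>0$ and $\sigma_j\le2\sigma_i$ for all blocks $j$ with $|j-i|\le T$.

From a block of positive diameter that is not a peak, we can move by at most $T$ positions to a block of more than twice the diameter. Repeating this from block $j$, we reach a peak $i$ with $\sigma_j\le2^{-\lceil|i-j|/T\rceil}\sigma_i$. Therefore
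$$\sum_j\sigma_j\le(2T+1)\sum_{i\text{ peak}}\sigma_i.\tag{11}$$

Let $i$ be a peak with $T<i\le h-T$, and write $\sigma=\sigma_i$. We show that the window $\{i-T,\dots,i+T\}$ contains a resolved pair with gap at least $\sigma/3$.

This is clear if two of the points $\zeta_j$ in the window are at least $2\sigma/\varepsilon$ apart. Otherwise, the union of the blocks in the window has diameter at most $2\sigma/\varepsilon+4\sigma\le6\sigma/\varepsilon$. By Lemma 1, for every $\theta>0$ at most $\nu(\varepsilon\theta/6)$ of these blocks have diameter greater than $\theta\sigma$. Hence there are $\alpha,\beta$ with
$$i-T_1\le\alpha<i<\beta\le i+T,\qquad \sigma_\alpha\le\varepsilon\sigma/3,\qquad \sigma_\beta\le\theta_0\sigma.$$
By (7), $\ell([t_\alpha,t_i])\le2BT_1\sigma$. Summing (9) for the point $\zeta_\beta$, we find that every point $z$ of block $i$ satisfies
$$\|z-\zeta_\beta\|^2\le\|\zeta_\alpha-\zeta_\beta\|^2+4BT_1\theta_0\sigma^2\le\|\zeta_\alpha-\zeta_\beta\|^2+\sigma^2/8.$$
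One of these points has $\|z-\zeta_\beta\|\ge\sigma/2$. Thus $\|\zeta_\alpha-\zeta_\beta\|\ge\sigma/3$, and $(\alpha,\beta)$ is resolved.

Peaks that are congruent modulo $2T+1$ have disjoint windows. At most $2T$ peaks violate $T<i\le h-T$. Consequently,
$$\sum_{i\text{ peak}}\sigma_i\le2TD+3(2T+1)V_\varepsilon.$$
Together with (7) and (11), this proves the lemma with $M(\varepsilon)=3B(2T+1)^2$. □

For $0\le r\le N$, let $(P_r)$ be the following statement: there is $M_r\ge1$, depending only on $r,N,m,\kappa$, such that
$$\ell\le M_r(D+\ell_W)$$
for all finite $(m,\kappa)$-contracted sequences and all subspaces $W$ of codimension $r$.

**Lemma 3.** *Suppose that $(P_r)$ holds for some $r<N$, and let $\varepsilon=1/(10M_r)$. If $W$ has codimension $r+1$, then*
$$V_\varepsilon\le118M_r(D+\ell_W).$$

**Proof.** Consider a chain of resolved pairs $(\alpha_s,\beta_s)$, $1\le s\le n$, with gaps $\delta_s$. Put
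$$\rho_s=\operatorname{diam}\{\zeta_{\alpha_j},\zeta_{\beta_j}:s\le j\le n\},\qquad \omega_s=\ell_W([t_{\alpha_s},t_{\beta_n}]).$$
The $\rho_s$ are positive and nonincreasing. Let $s_0$ be the largest $s$ with $\omega_s>\rho_s/2$, or $s_0=1$ if there is none. We claim that
$$\sum_{s=s_0}^n\delta_s\le59M_r\rho_{s_0}.\tag{12}$$

Divide the indices $s_0<s\le n$ into groups according to the integer $g\ge0$ for which $2^{-g-1}\rho_{s_0}<\rho_s\le2^{-g}\rho_{s_0}$. Let $\{s',\dots,s''\}$ be a nonempty group, and set
$$\rho=\rho_{s''},\qquad J=[t_{\alpha_{s'}},t_{\alpha_{s''}}].$$
Then $\rho_{s'}\le2\rho$ and $\ell_W(J)\le\omega_{s'}\le\rho$.

Choose two endpoints $\zeta,\zeta'$ of the pairs numbered $s'',\dots,n$ with $\|\zeta-\zeta'\|=\rho$. Put $o=(\zeta+\zeta')/2$ and $e=(\zeta-\zeta')/\rho$. Since $\|P_W(\zeta-\zeta')\|\le\omega_{s''}\le\rho/2$, we have $\|P_We\|\le1/2$. The blocks ending at $\zeta$ and $\zeta'$ have diameter at most $\varepsilon\rho$, because they belong to resolved pairs with gaps at most $\rho$. For each step $k$ of $J$, inequality (9) thus gives
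$$u_k(o)+\rho\,|\langle\Delta_k,e\rangle|=\max\{u_k(\zeta),u_k(\zeta')\}\le2\varepsilon\rho\|\Delta_k\|.\tag{13}$$

The first point of $J$ is within $2\rho$ of $o$. Summing (13) over an initial part of $J$ shows that every point $z$ of $J$ satisfies
$$\|z-o\|^2\le4\rho^2+2\varepsilon\rho\,\ell(J)\le\big(2\rho+\varepsilon\ell(J)/2\big)^2.$$
Using this bound, and summing (13) over all of $J$, we obtain
$$D(J)\le4\rho+\varepsilon\ell(J),\qquad \sum_{k\text{ step of }J}|\langle\Delta_k,e\rangle|\le4\rho+2\varepsilon\ell(J).$$

The subspace $W'=W+\mathbb Re$ has codimension $r$. Since $\|e-P_We\|\ge1/2$, every vector $v$ satisfies
$$\|P_{W'}v\|\le\|P_Wv\|+2|\langle v,e-P_We\rangle|\le2\|P_Wv\|+2|\langle v,e\rangle|.$$
Hence $\ell_{W'}(J)\le10\rho+4\varepsilon\ell(J)$. Applying $(P_r)$ to $J$ and $W'$ yields
$$\ell(J)\le M_r\big(14\rho+5\varepsilon\ell(J)\big)=14M_r\rho+\ell(J)/2.$$
The pairs numbered $s',\dots,s''-1$ have their endpoints in $J$, in order, and $\delta_{s''}\le\rho$. So the gaps in the group add up to at most $\ell(J)+\rho\le29M_r\rho$. Summing over $g$ and adding $\delta_{s_0}\le\rho_{s_0}$ proves (12).

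By the choice of $s_0$, either $\rho_{s_0}<2\omega_{s_0}$, or $s_0=1$ and $\rho_{s_0}\le D$. Remove the pairs $s_0,\dots,n$ and repeat the argument on the remaining chain until it is empty. The arcs defining the successive values of $\omega_{s_0}$ have no step in common, and the second alternative occurs at most once. Therefore $\sum_s\delta_s\le59M_r(D+2\ell_W)$. □

**Proof of Theorem 1.** Statement $(P_0)$ holds with $M_0=1$. By Lemmas 2 and 3, $(P_r)$ implies $(P_{r+1})$ with
$$M_{r+1}=M\big(1/(10M_r)\big)\,(1+118M_r).$$
Statement $(P_N)$ concerns $W=\{0\}$, so it is the theorem for $m$ labels, with $\Gamma(N,m,\kappa)=M_N$. This completes the induction on $m$. □

The last lemma uses a local Fejér argument of the kind found in [8–10].

**Lemma 4.** *An infinite $(m,\kappa)$-contracted sequence either has finite length or satisfies $\|z_k\|\to\infty$.*

**Proof.** Suppose that the sequence has a cluster point $\bar z$. Let $\Lambda$ be the set of labels whose subsequence has $\bar z$ as a cluster point. There are $\rho>0$ and $k_0\ge1$ such that $c_k\in\Lambda$ whenever $k\ge k_0$ and $\|z_k-\bar z\|<\rho$. For these $k$, passing to the limit shows that (5) and (6) hold with $\bar z$ in place of $z_j$.

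Take $k\ge k_0$ with $\|z_k-\bar z\|<\rho/(1+\kappa)$. Then (6) gives $\|z_{k+1}-\bar z\|<\rho$, and (5) at index $k+1$ gives $\|z_{k+1}-\bar z\|\le\|z_k-\bar z\|$. By induction the sequence is bounded, and Theorem 1 bounds the lengths of all its initial arcs. □

## 5. Convergence Analysis

We return to Algorithm (3) and treat both hypotheses together, with the notation
$$\begin{array}{llll}
z_k=x_k,& m=pq^2,&\kappa=\sqrt{1+\mu L}&\text{under (H1)},\\
z_k=y_k,& m=p^2,&\kappa=2&\text{under (H2)}.
\end{array}\tag{14}$$
If both hypotheses hold, either line may be used. For $w=(x,y)$, let $z(w)$ denote $x$ in the first case and $y$ in the second.

Choose $a_k$ and $b_k$ with $\psi_{a_k}(x_k)=\psi(x_k)$ and $\phi_{b_k}(y_k)=\phi(y_k)$. For $k\ge1$, put
$$\begin{array}{lll}
w_k=(x_k,y_{k-1}),&\pi_k=(a_k,b_{k-1})&\text{under (H1)},\\
w_k=(x_k,y_k),&\pi_k=(a_k,1)&\text{under (H2)}.
\end{array}$$
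Then $z(w_k)=z_k$ and $F_{\pi_k}(w_k)=F(w_k)$. Since (3) minimizes $F$ alternately in each variable,
$$F(x_k,y_{k-1})\ge F(x_k,y_k)\ge F(x_{k+1},y_k)\qquad(k\ge1),\tag{15}$$
and all these values are finite.

Inequality (16) below is a form of the five-point property of Csiszár and Tusnády [23]. Its use to obtain (5) follows the convex argument of Böhm and Daniilidis [14].

**Proposition 3.** *Assume (H1) or (H2). For every $k\ge1$ and $w\in\mathbb R^N\times\mathbb R^N$,*
$$\|z_k-z(w)\|^2-\|z_{k-1}-z(w)\|^2\le2\mu\big(F_{\pi_k}(w)-F(w_k)\big).\tag{16}$$
*Moreover, $(z_k)$ is $(m,\kappa)$-contracted.*

**Proof.** Replacing $\phi,\psi,F,L$ by $\mu\phi,\lambda\psi,\mu F,\mu L$, we may assume that $\lambda=\gamma=1$. Each piece majorizes the corresponding minimum, so
$$x_k=\operatorname{prox}_{\psi_{a_k}}(y_{k-1})\quad(k\ge1),\qquad y_k=\operatorname{prox}_{\phi_{b_k}}(x_k)\quad(k\ge0).$$

Let $f,g$ be proper, lower semicontinuous and convex, and let $G(u,v)=g(u)+f(v)+\frac12\|u-v\|^2$. Suppose that $s=\operatorname{prox}_f(r)$ and $r^+=\operatorname{prox}_g(s)$. Write $\Delta=r^+-r$, $U=u-r^+$ and $V=v-s$. From $r-s\in\partial f(s)$ and $s-r^+\in\partial g(r^+)$, we get
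$$\begin{aligned}
G(u,v)-G(r^+,s)&\ge\langle s-r^+,U\rangle+\langle r-s,V\rangle+\langle r^+-s,U-V\rangle+\tfrac12\|U-V\|^2\\
&=-\langle\Delta,V\rangle+\tfrac12\|U-V\|^2\\
&\ge-\langle\Delta,U\rangle-\tfrac12\|\Delta\|^2=\tfrac12\|r^+-u\|^2-\tfrac12\|r-u\|^2.
\end{aligned}$$
Taking $(r,s,r^+)=(x_{k-1},y_{k-1},x_k)$ under (H1), and $(y_{k-1},x_k,y_k)$ under (H2), gives (16). If $j>k$ and $\pi_j=\pi_k$, then (16) with $w=w_j$, together with (15), gives (5). It remains to choose labels that determine $\pi_k$ and to verify (6).

Under (H1), let $c_k=(a_k,b_{k-1},b_k)$. Suppose that $j>k$ and $b_j=b_k=b$. For $x\in\operatorname{dom}\psi$, the function
$$\Phi_x(y)=\psi(x)+\phi_b(y)+\tfrac12\|x-y\|^2$$
is $1$-strongly convex and has a $(1+L)$-Lipschitz gradient, with $\nabla\Phi_x(y_k)=x_k-x$. Therefore
$$\frac{\|x-x_k\|^2}{2(1+L)}\le\Phi_x(y_k)-\min\Phi_x\le\frac{\|x-x_k\|^2}{2}.$$
Also $\Phi_x\ge F(x,\cdot)$, with equality at $y_k$ and $y_j$. Use the lower bound for $x=x_{k+1}$ and the upper bound for $x=x_j$. Since $x_{k+1}$ minimizes $F(\cdot,y_k)$,
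$$F(x_{k+1},y_{k+1})+\frac{\|x_{k+1}-x_k\|^2}{2(1+L)}\le F(x_{k+1},y_k)\le F(x_j,y_k)\le F(x_j,y_j)+\frac{\|x_j-x_k\|^2}{2}.$$
By (15), $F(x_j,y_j)\le F(x_{k+1},y_{k+1})$, and (6) follows.

Under (H2), let $c_k=(a_k,a_{k+1})$. Suppose that $j>k$ and $c_j=c_k$. Apply (16) at index $k+1$ with $w=(x_{j+1},y_j)$. Its right-hand side is $2\big(F(x_{j+1},y_j)-F(x_{k+1},y_{k+1})\big)\le0$. Hence $\|y_{k+1}-y_j\|\le\|y_k-y_j\|$, which gives (6) with $\kappa=2$. □

We can now prove the main result.

**Theorem 2.** *Assume (H1) or (H2), and let $\lambda,\gamma>0$. Let $(x_k,y_k)$ be any sequence generated by (3). Define $z_k,m,\kappa$ by (14), and put $\Gamma=\Gamma(N,m,\kappa)$.*

1. *For all $0\le s<t$,*
$$\sum_{k=s}^{t-1}\|z_{k+1}-z_k\|\le\Gamma\operatorname{diam}\{z_s,\dots,z_t\}.$$
*Either $(z_k)$ has finite length, or $\|z_k\|\to\infty$.*

2. *Suppose that (S) holds. Choose a minimizer $w_{ab}$ of each $F_{ab}$ and put $R=\max_{a,b}\|z_0-z(w_{ab})\|$. Then*
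$$\sum_{k=0}^\infty\|z_{k+1}-z_k\|\le8\,\Gamma^2R.\tag{17}$$

3. *If $(z_k)$ has finite length, in particular under (S), then $(x_k,y_k)$ is bounded. Each of its cluster points $(\bar x,\bar y)$ satisfies (4) and is a local minimizer of $F$, and*
$$F(x_k,y_k)-F(\bar x,\bar y)=o(1/k).$$

**Proof.** Assertion 1 follows from Proposition 3, Theorem 1 and Lemma 4.

For assertion 2, apply (16) with $w=w_{ab}$, where $(a,b)=\pi_k$. The right-hand side is nonpositive, so $u_k(z(w_{ab}))\le0$. As $u_k$ is affine with gradient $-2\Delta_k$, this gives $u_k(z_0)\le2R\|\Delta_k\|$. Fix $J=[0,t]$. Summation yields $\|z_k-z_0\|^2\le2R\,\ell(J)$ for $k\le t$, and hence $D(J)^2\le8R\,\ell(J)$. By assertion 1,
$$\ell(J)^2\le\Gamma^2D(J)^2\le8\Gamma^2R\,\ell(J).$$
Thus $\ell(J)\le8\Gamma^2R$ for every $t$, which is (17).

For assertion 3, let $z_k\to\bar z$. Each term of the other variable is the image of a term of $(z_k)$ under one of finitely many nonexpansive maps, so $(x_k,y_k)$ is bounded. Suppose that $(x_k,y_k)\to(\bar x,\bar y)$ along a subsequence. By lower semicontinuity, the proximity maps have closed graphs, so $\bar y\in\operatorname{prox}_{\mu\phi}(\bar x)$. To obtain $\bar x\in\operatorname{prox}_{\lambda\psi}(\bar y)$, pass to the limit in $x_{k+1}\in\operatorname{prox}_{\lambda\psi}(y_k)$ under (H1), and in $x_k\in\operatorname{prox}_{\lambda\psi}(y_{k-1})$ under (H2). Proposition 2 now applies.

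Comparing $x_k$ with $\bar x$, and $y_k$ with $\bar y$, in the minimizations that define them gives $\limsup\psi(x_k)\le\psi(\bar x)$ and $\limsup\phi(y_k)\le\phi(\bar y)$ along the subsequence. Together with lower semicontinuity, this shows that the values in (15) decrease to $\bar F=F(\bar x,\bar y)$.

For all large $k$, there are infinitely many $j$ with $\pi_j=\pi_k$. Taking $w=w_j$ in (16) and letting $j\to\infty$ through these indices, we find
$$2\mu\big(F(w_k)-\bar F\big)\le\|z_{k-1}-\bar z\|^2-\|z_k-\bar z\|^2.$$
The nonnegative, nonincreasing sequence $F(w_k)-\bar F$ is therefore summable, so it is $o(1/k)$. Finally, $\bar F\le F(x_k,y_k)\le F(w_k)$. □

By (17), at most $8\Gamma^2R/\varepsilon$ steps of $(z_k)$, counted from the start, have length at least $\varepsilon$. Square summability only gives a count of order $\varepsilon^{-2}$.

For the model of [4], Theorem 2 reads as follows.

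**Corollary 1.** *Let $\psi=\|\cdot\|_0$, and let $\phi$ be given by (2) with $Q$ convex. Let $K$ and $\lambda,\gamma>0$ be arbitrary. Assume (S), which holds if $Q$ is compact or polyhedral. Then $(x_k,y_k)$ converges to a local minimizer $(\bar x,\bar y)$ of $F$, and*
$$\sum_{k\ge0}\|y_{k+1}-y_k\|\le c_NR,\qquad \sum_{k\ge0}\|x_{k+1}-x_k\|\le(1+\mu\|K\|^2)\,c_NR.$$
*Here $R$ is computed with $z=y$, and $c_N=8\Gamma(N,4^N,2)^2$ depends only on $N$. If $|\bar y_j|\ne\sqrt{2\lambda}$ for all $j$, then $\bar y$ is a local minimizer of $H$.*

**Proof.** Apply Theorem 2 under (H2), use $x_k=y_k+\mu\nabla\phi(y_k)$, and conclude with Proposition 2. □

In this special case, support identification combined with [14] bounds only the part of the trajectory after the last change of support. Corollary 1 bounds the whole trajectory.

The connection with proximal gradient methods observed in [4] also extends to our setting.

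**Corollary 2.** *Let $f=\min_{b\le q}f_b$, where each $f_b$ is convex with an $L$-Lipschitz gradient, $L>0$. Let $0<\tau<1/L$, and consider*
$$x_{k+1}\in\operatorname{prox}_{\tau\psi}\big(x_k-\tau\nabla f_{b_k}(x_k)\big),\qquad f_{b_k}(x_k)=f(x_k).$$
*If every $\psi_a+f_b$ has a minimizer, then*
$$\sum_{k\ge0}\|x_{k+1}-x_k\|\le8\,\Gamma\big(N,pq^2,(1-\tau L)^{-1/2}\big)^2\max_{a,b}\operatorname{dist}\big(x_0,\operatorname{argmin}(\psi_a+f_b)\big).$$

**Proof.** The conjugate $(\tau f_b)^*$ is $1/(\tau L)$-strongly convex. Hence $\phi_b=\big((\tau f_b)^*-\frac12\|\cdot\|^2\big)^*$ is convex, and its gradient is Lipschitz with constant $\tau L/(1-\tau L)$. Its Moreau envelope with parameter $1$ is $\tau f_b$, so $\operatorname{prox}_{\phi_b}=I-\tau\nabla f_b$. The iteration is therefore an instance of (3) with $\lambda=\gamma=1$ and penalty $\tau\psi$. Since $\min_yF_{ab}(x,y)=\tau(\psi_a+f_b)(x)$, the result follows from (17). □

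Take $\psi=\iota_C$ and $f=\frac12\operatorname{dist}(K\,\cdot,Q)^2$, where $C=\bigcup C_a$ and $Q=\bigcup Q_b$ are finite unions of nonempty closed convex sets. Corollary 2 then concerns Byrne's CQ iteration [24],
$$x_{k+1}\in P_C\big(x_k-\tau K^*(Kx_k-P_Q(Kx_k))\big),\qquad 0<\tau\|K\|^2<1.$$
It has finite length as soon as each distance between $KC_a$ and $Q_b$ is attained, whether or not the split feasibility problem is consistent. Likewise, Theorem 2 under (H2) covers undamped alternating projections between $C$ and one closed convex set. If the distances from that set to the $C_a$ are attained, the iterates lying in it have finite length.

**Remark 1.** The variable other than $z_k$ need not converge. For $N=d=1$, $K=1$, $\psi=\|\cdot\|_0$, $x_0=0$ and $Q=\{\pm c\}$ with $0<c<\sqrt{2\lambda}$, we have $x_k=0$ and $y_k=\pm\mu c/(1+\mu)$, with arbitrary signs. If neither (H1) nor (H2) holds, both variables can oscillate: take $\psi=\iota_{\{(\pm1,0)\}}$ and $\phi=\iota_{\{(0,\pm1)\}}$.

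**Remark 2.** The constant in Theorem 2(1) must depend on the number of pieces, already for $N=2$. Along a smooth embedded compact arc, choose successive points $v_0,\dots,v_n$ with consecutive distances $\delta$. For small $\delta$,
$$\|v_{k+j}-v_k\|^2\ge(2j-1)\delta^2\qquad(j\ge1).$$
Indeed, this is an equality for $j=1$, short subarcs have chord at least $0.9j\delta$, and the other chords are bounded below while $j\delta^2=O(\delta)$. Let $\phi=0$, $\lambda=\gamma=1$, and $\psi(v_k)=-k\delta^2$, with $\psi=+\infty$ elsewhere. Then $v_{k+1}\in\operatorname{prox}_\psi(v_k)$, so (3) can follow the arc, whose ratio of length to diameter is arbitrary.

## 6. Conclusions

The convergence theory of [3,4] does not have to rest on the stabilization of the support. When the penalty has finitely many convex pieces and the fidelity term satisfies (H1) or (H2), the length of the main variable is controlled by its diameter, regardless of how often the active piece changes. Solvability of the convex problems then gives boundedness, an a priori bound on the length, and local minimality of the cluster points. The constant $\Gamma(N,m,\kappa)$ can be computed from the proof, but it is very large, and we make no claim that it is sharp. Its true growth in $m$, and in $N$ for the $l_0$-norm, remains to be determined.
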